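# The critical dimension of the bootstrap in conditional tests for elliptical symmetry based on robust estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Rodrigues (2015) calibrate a robust test for elliptical symmetry by attaching random directions to the estimated Mahalanobis distances. We find how large the dimension $p$ may be before this bootstrap fails. We treat $S$- and $M$-estimators with smooth weights of bounded influence, and elliptical laws whose scaled radius has a non-degenerate limit, with $p\to\infty$ and $p\log n/n\to0$. No moments are required. If $p^{3/2}/n\to c$, the level converges to an explicit function of $c$, which equals the nominal level at $c=0$. For every such estimator, there is a scale mixture of three normal laws that is rejected with probability tending to one when $p^{3/2}/n\to\infty$. For the bisquare $S$-estimator with the tuning of the original proposal, the same happens at every Student law with enough degrees of freedom. A recentred statistic keeps its level as long as $p^4\log n/n^3\to0$.

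**Key Words:** Bootstrap, Conditional test, Elliptical symmetry, High dimension, $S$-estimators

**AMS Subject Classification:** MSC 62H15; 62F35; 62F40

## 1 Introduction

A spherical random vector is the product of a radius and an independent uniform direction. Redrawing the directions therefore gives an exact conditional test of elliptical symmetry when location and scatter are known. When they are unknown, the radii are replaced by estimated Mahalanobis distances. Versions of this device appear in Koltchinskii and Sakhanenko (2000), Zhu and Neuhaus (2003), Huffer and Park (2007) and Albisetti *et al.* (2020), all in fixed dimension.

Bianco, Boente and Rodrigues (2015), hereafter BBR, combine the sine statistic of Zhu and Neuhaus with robust estimators, so that moments are no longer needed. They leave the asymptotic theory of their bootstrap open. They also report a good level for $n=50$ and $p=5$, and suggest that the bootstrap deserves the credit. This raises the question of how large $p$ can be.

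We show that the critical dimension is $n^{2/3}$. This holds for $S$- and $M$-estimators with smooth weights of bounded influence, over the elliptical laws whose scaled radius has a non-degenerate limit, in the range $p\to\infty$, $p\log n/n\to0$. Below that order the bootstrap is valid. At or above it, no choice of weights in this class makes it valid at all these laws.

The reason is that each observation affects its own Mahalanobis distance by a relative amount of order $p/n$. The bootstrap starts from distorted distances and distorts them a second time, while the statistic fluctuates only on the scale $p^{-1/2}$.

Among the tests studied in growing dimension, those of Tang and Li (2024), Wang and Lopes (2024) and Wu *et al.* (2026) use other statistics and calibrations, and assume moments. Banerjee and Ghosh (2024) observe in simulations that estimating the centre inflates the level of sphericity tests in high dimension. The closest mechanism we know is the failure of the residual bootstrap in regression (El Karoui and Purdom, 2018). Couillet *et al.* (2015) describe the distortion of the distances for monotone $M$-estimators with known centre. Our Lemma A.3 is a first-order counterpart that allows an unknown centre and redescending weights. Conditioning on the sample up to signs goes back at least to Efron (1969). We are not aware of an earlier critical dimension or limiting level for this bootstrap.

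Section 2 recalls the procedure and lists the assumptions. Section 3 states the results. The estimators are studied in Appendix A, and the theorems are proved in Appendices B and C.

## 2 Test statistic and bootstrap method

Given estimators $(\mathbf m_n,\mathbf V_n)$ computed from $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$, put
$$\mathbf Y_i=\mathbf V_n^{-1/2}(\mathbf X_i-\mathbf m_n),\qquad r_i=|\mathbf Y_i|^2/p .$$
Let $v$ be the uniform law on the unit sphere $\mathcal S_p$. Fix $b>0$ and write $\langle f\rangle=b^{-1}\int_0^bf(t)\,dt$. With the weight $\mathbb I_{[-b,b]}$ used by BBR, their statistic is a constant multiple of
$$T_n=\int_{\mathcal S_p}\Big\langle\Big\{n^{-1/2}\sum_i\sin(t\,\mathbf a^{\mathsf T}\mathbf Y_i)\Big\}^2\Big\rangle\,dv(\mathbf a).$$

The bootstrap sample is $\mathbf X_i^\star=|\mathbf Y_i|\mathbf U_i^\star$, with independent $\mathbf U_i^\star\sim v$. The estimators and the statistic are recomputed from it, giving $r_i^\star$ and $T_n^\star$. The $p$-value is $\widehat\pi_n=\mathbb P^\star(T_n^\star\ge T_n)$. Our results are unchanged if it is estimated from a number of replicates tending to infinity.

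Given functions $u$ and $\rho$ on $[0,\infty)$, let $\psi(r)=ru(r)$ and consider the equations
$$\sum_iu(r_i)\mathbf Y_i=\mathbf 0,\qquad \sum_iu(r_i)\mathbf Y_i\mathbf Y_i^{\mathsf T}=\sum_i\psi(r_i)\,\mathbf I,\qquad \frac1n\sum_i\rho(r_i)=\rho(1).\tag{1}$$
We make the following assumptions.

**A1.** The functions $u\ge0$ and $\rho$ have locally Lipschitz first derivatives. For $j=0,1,2$ and almost every $r$,
$$|u^{(j)}(r)|\le C(1+r)^{-1-j},\qquad|\rho^{(j)}(r)|\le C(1+r)^{-j}.$$
Moreover, $\rho$ is non-decreasing and $0=\rho(0)<\rho(1)<\rho(\infty)$. Both $u(r)$ and $\rho'(r)$ are positive whenever $\rho(r)<\rho(\infty)$.

**A2.** For every sample in general position, $(\mathbf m_n,\mathbf V_n)$ is a measurably chosen solution of (1), with $\mathbf V_n$ positive definite. Uniqueness is not assumed.

**A3.** The observations are i.i.d., $\mathbf X_i=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\sqrt{pR_i}\,\mathbf U_i$, where $\boldsymbol\Sigma$ is positive definite and $\mathbf U_i\sim v$ is independent of $R_i>0$. The law of $R_i$ converges weakly to a law $F$ on $(0,\infty)$ that is not a point mass. We scale $\boldsymbol\Sigma$ so that $\int\rho\,dF=\rho(1)$.

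**A4.** $p\to\infty$ and $p\log n/n\to0$.

**Remark 2.1.** $S$-estimators solve (1) with $u=\rho'$ (Lopuhaä, 1989). The bisquare estimator with 50% breakdown point has
$$\rho(r)=1-(1-r/c_0)_+^3,\qquad c_0=(1-2^{-1/3})^{-1}.$$
Its usual calibration at the $p$-variate normal multiplies $\mathbf V_n$ by a factor tending to one. This amounts to replacing $b$ by some $b_n\to b$, which is allowed because all our estimates are locally uniform in $b$.

The $M$-estimators of Maronna (1976) with a common weight for location and scatter solve (1) with $\rho=\psi$ and $u(1)=1$. An example is $u(r)=2/(1+r)$.

**Remark 2.2.** Assumption A3 covers every non-degenerate scale mixture of normals with a fixed mixing law. This includes the Student and Cauchy laws. It does not cover the normal law itself. The Donoho–Stahel and the classical estimators are also outside our assumptions.

## 3 Asymptotic behaviour of the level

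### 3.1 The limiting level

Let $\xi_p$ be $\sqrt p$ times a coordinate of a uniform vector on $\mathcal S_p$, and let $\xi_\infty$ be standard normal. For a law $H$ and $R\sim H$ independent of $\xi_p$, define
$$\Psi(t)=\mathbb E\cos(t\sqrt R\,\xi_p),\qquad u_H=u/\mathbb Eu(R),$$
$$k_t(r,x)=\sin(t\sqrt r\,x)-\Psi(t)\,t\sqrt r\,u_H(r)\,x,\qquad \ell_t(r)=\mathbb E\,\xi_pk_t(r,\xi_p),$$
$$M_p(H)=\big\langle\mathbb E\,k_t(R,\xi_p)^2\big\rangle .$$
For $p=\infty$, with $g(x)=(1-e^{-2x})/2-xe^{-x}$, these become
$$\ell_t(r)=t\sqrt r\,\{e^{-t^2r/2}-\Psi(t)u_H(r)\},\qquad M_\infty(H)=\big\langle\mathbb E\,g(t^2R)+\mathbb E\,\ell_t(R)^2\big\rangle.\tag{2}$$
The distortion of the distances is described by
$$d_H(r)=\frac1{\mathbb E\psi(R)}\left\{\psi(r)-\frac{\mathbb E[R\rho'(R)\psi(R)]}{\mathbb E[R\rho'(R)]}\right\}.$$

Now take $p=\infty$, $H=F$ and independent $R,\widetilde R\sim F$. Set
$$\kappa=\frac{d}{dh}\,M_\infty\big(\text{law of }R\{1+h\,d_F(R)\}\big)\Big|_{h=0},\qquad \sigma^2=2\,\mathbb E\big\langle\ell_t(R)\ell_t(\widetilde R)\big\rangle^2 .$$
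We have $\sigma>0$. Otherwise, $e^{-t^2R/2}=\Psi(t)u_F(R)$ almost surely for every $t\in(0,b)$. Letting $t\to0$ would give $u_F(R)=1$, and then $R$ would be constant.

**Theorem 3.1.** *Assume A1–A4. Let $0<\alpha<1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*a) If $p^{3/2}/n\to c\in[0,\infty)$, then*
$$\mathbb P(\widehat\pi_n\le\alpha)\longrightarrow\Phi\Big(\frac{c\,\kappa}{\sigma}-z_\alpha\Big).$$

*b) If $p^{3/2}/n\to\infty$, then $\mathbb P(\widehat\pi_n\le\alpha)$ tends to $1$ when $\kappa>0$, and to $0$ when $\kappa<0$.*

### 3.2 Distributions at which the level is lost

**Theorem 3.2.** *Assume A1.*

*a) For every $b>0$ there is a law $F$ with three atoms for which $\kappa>0$.*

*b) If $u$ and $\rho'$ have bounded support, then for every $b>0$ there is a law $F$ with two atoms for which $\kappa<0$.*

*c) Take the bisquare $S$-estimator of Remark 2.1 and $b=2$, as in BBR. Then $\kappa>0$ at the Student law with $\nu$ degrees of freedom for all large $\nu$. As $\nu\to\infty$, the ratio $\kappa/\sigma$ tends to a constant, approximately $0.449$.*

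Any $F$ is the limit in A3 of the corresponding scale mixture of normals. Passing to subsequences, we obtain the following.

**Corollary 3.1.** *Under A1, A2 and A4, the test has asymptotic level $\alpha$ at every model satisfying A3 if and only if $p^{3/2}/n\to0$. If $p^{3/2}/n\to\infty$, it rejects a fixed scale mixture of three normals with probability tending to one.*

**Remark 3.1.** Part c) shows that the failure does not need heavy tails. For large $\nu$ and $n=p^{3/2}$, a nominal 5% test has limiting level close to 11.6%.

### 3.3 A recentred statistic

Write $F_{\mathbf r}$ for the empirical law of $\mathbf r=(r_1,\dots,r_n)$. The next result shows that the order $n^{2/3}$ is a limit of the calibration and can be passed by a computable correction.

**Theorem 3.3.** *Assume A1–A4 and $p^4\log n/n^3\to0$. The test that compares $T_n-M_p(F_{\mathbf r})$ with the bootstrap law of $T_n^\star-M_p(F_{\mathbf r^\star})$ has asymptotic level $\alpha$.*

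## Appendix A: Behaviour of the estimators

We first condition on the radii. Call a deterministic array $\mathbf s=(s_1,\dots,s_n)$ *admissible* if:

- $s_i\ge0$, with at most one zero;
- $n^{-1}\sum\rho(s_i)=\rho(1)$;
- $F_{\mathbf s}\to F$ weakly.

Until the last subsection of Appendix B, we take $\mathbf X_i=\sqrt{s_i}\,\mathbf G_i$ with $\mathbf s$ admissible and $\mathbf G_i=\sqrt p\,\mathbf U_i$. We drop the index $n$ from the estimators and put
$$\gamma=\frac pn,\qquad\zeta=\frac1p+\gamma\log n,\qquad K=\sqrt{p\zeta},\qquad\eta=\frac1{\sqrt{np}}+\frac Kn .$$
Note that $\zeta\to0$.

For $\mathbf x\in\mathbb R^n$, let $\|\mathbf x\|^2=n^{-1}\sum x_i^2$ and $\|\mathbf x\|_*=\|(x_i/(1+s_i))_i\|$. Operator and Frobenius norms are written $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The constants $c,C>0$ may change from line to line. Inequalities between random quantities hold with probability tending to one.

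We use four standard facts.

**(F1)** For a given bounded deterministic array $(w_i)$, $\|n^{-1}\sum w_i(\mathbf G_i\mathbf G_i^{\mathsf T}-\mathbf I)\|_{op}\le C\sqrt\gamma$. In particular, $|n^{-1}\sum x_i\mathbf G_i|\le C\|\mathbf x\|$ for all $\mathbf x$.

**(F2)** Uniformly over index sets $E$ with $|E|=o(n)$, $\|n^{-1}\sum_{i\in E}\mathbf G_i\mathbf G_i^{\mathsf T}\|_{op}\to0$.

**(F3)** For each $\pi>0$ there is $\delta>0$ such that no slab of width $\delta$ contains $\pi n$ of the $\mathbf X_i$.

**(F4)** For all $\mathbf x$ and all symmetric $\mathbf A$,
$$\Big\|\frac1n\sum x_i(\mathbf G_i\mathbf G_i^{\mathsf T}-\mathbf I)\Big\|_F\le CK\|\mathbf x\|,\qquad\big\|(\mathbf G_i^{\mathsf T}\mathbf A\mathbf G_i-\operatorname{tr}\mathbf A)_i\big\|\le CK\|\mathbf A\|_F .$$

Facts (F1) and (F2) follow from the net argument for sub-Gaussian vectors (Vershynin, 2018, Chapter 4). For (F2), a union bound over $E$ gives the bound $C\{\gamma+(|E|/n)\log(en/|E|)\}$.

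Fact (F3) follows from the Vapnik–Chervonenkis inequality. Slabs have VC dimension $O(p)$, and a slab of width $\delta$ has probability at most $C\sqrt\delta$ when $s_i\ge\delta$.

For (F4), regard the matrices $\mathbf G_i\mathbf G_i^{\mathsf T}-\mathbf I$ as vectors. Their squared norms are at most $p^2$, and their covariance operator has norm at most $2$. By the matrix Chernoff bound (Tropp, 2012), the sum of their outer products has norm at most $C(n+p^2\log n)=CnK^2$. Both inequalities restate this bound.

**Lemma A.1.** *Let*
$$B_p(H)=\frac{\mathbb Eu(R)}{\mathbb E\psi(R)}\Big\langle\{\mathbb E\,\ell_t(R)\sqrt R\,u_H(R)\}^2\Big\rangle.$$
*Suppose that $1+r_i\asymp1+s_i$ uniformly in $i$ and that $\|\mathbf r-\mathbf s\|_*\to0$. Then*
$$|M_p(F_{\mathbf r})-M_p(F_{\mathbf s})|+|B_p(F_{\mathbf r})-B_p(F_{\mathbf s})|\le C\|\mathbf r-\mathbf s\|_* .$$
*If $\|(r_i-s_i+\gamma s_id_{F_{\mathbf s}}(s_i))_i\|_*\le\delta_n\to0$, then $M_p(F_{\mathbf r})=M_p(F_{\mathbf s})-\gamma\kappa+o(\gamma)+O(\delta_n)$.*

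PROOF. Let $\Omega_p(x)=\mathbb E\cos(\sqrt x\,\xi_p)$. The density of $\xi_p$ is proportional to $(1-x^2/p)_+^{(p-3)/2}$. It converges to the normal density, together with any fixed number of derivatives, in $L^1$ with any polynomial weight. Hence, for $j\le3$, the functions $(1+x)^j\Omega_p^{(j)}(x)$ are uniformly bounded for large $p$ and converge to those of $e^{-x/2}$.

Expanding the square gives
$$M_p(H)=\Big\langle\tfrac12-\tfrac12\mathbb E\Omega_p(4t^2R)+4t^2\Psi(t)\,\mathbb E[Ru_H(R)\Omega_p'(t^2R)]+t^2\Psi(t)^2\,\mathbb E[Ru_H(R)^2]\Big\rangle.\tag{A.1}$$
Thus $M_p$ is an average over $t$ of a rational function of finitely many integrals $\int f\,dH$, and so is $B_p$. The integrands satisfy $|f^{(j)}(r)|\le C(1+r)^{-j}$ for $j\le2$, and the denominators stay away from zero. For such $f$,
$$\frac1n\sum\{f(r_i)-f(s_i)\}=\frac1n\sum f'(s_i)(r_i-s_i)+O(\|\mathbf r-\mathbf s\|_*^2).$$
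Both claims follow, using $F_{\mathbf s}\to F$ for the second. $\square$

**Lemma A.2.** *Every solution of (1) satisfies $c\mathbf I\preceq\mathbf V\preceq C\mathbf I$, $|\mathbf m|\le C$, $\operatorname{tr}\mathbf V^{-1}/p\to1$ and $F_{\mathbf r}\to F$. In particular, $1+r_i\asymp1+s_i$ uniformly in $i$.*

PROOF. Write $u_i=u(r_i)$, $\bar u=n^{-1}\sum u_i$ and $\tau=n^{-1}\sum\psi(r_i)\le C$. By (1),
$$\tau\mathbf V=\frac1n\sum u_i(\mathbf X_i-\mathbf m)(\mathbf X_i-\mathbf m)^{\mathsf T}=\frac1n\sum u_is_i\mathbf G_i\mathbf G_i^{\mathsf T}-\bar u\,\mathbf m\mathbf m^{\mathsf T}.\tag{A.2}$$

*Lower bound for $\mathbf V$.* Choose $r_+$ with $\rho(1)<\rho(r_+)<\rho(\infty)$. By the last equation in (1), a fixed positive fraction of the indices have $r_i\le r_+$, and for them $u_i\ge c$. Then (F3) gives $\tau\mathbf V\succeq c\mathbf I$, so $\mathbf V^{-1}\preceq C\mathbf I$.

*The location.* A fixed positive fraction of the indices have both $u_i\ge c$ and $s_i\le C$. Call this set $E$ and put $\mathbf y=\mathbf V^{-1/2}\mathbf m$. Then
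$$\tau|\mathbf y|^2=\frac1n\sum u_i(\mathbf y^{\mathsf T}\mathbf Y_i)^2\ge\frac cn\sum_{i\in E}\big(\mathbf y^{\mathsf T}\mathbf V^{-1/2}\mathbf X_i-|\mathbf y|^2\big)^2 .$$
By (F1), $n^{-1}\sum_{i\in E}(\mathbf y^{\mathsf T}\mathbf V^{-1/2}\mathbf X_i)^2\le C|\mathbf y|^2$. Therefore $|\mathbf y|\le C$, and
$$\sqrt{r_i}=\big(s_i\,\mathbf G_i^{\mathsf T}\mathbf V^{-1}\mathbf G_i/p\big)^{1/2}+O(p^{-1/2}).\tag{A.3}$$

*The scale.* By (F4), outside a set of $o(n)$ indices,
$$\mathbf G_i^{\mathsf T}\mathbf V^{-1}\mathbf G_i/p=\operatorname{tr}\mathbf V^{-1}/p+o(1).$$
So any limit point $\lambda_0$ of $\operatorname{tr}\mathbf V^{-1}/p$ satisfies $\int\rho(\lambda_0r)\,dF(r)=\rho(1)$. By A1 this forces $\lambda_0=1$. Hence $F_{\mathbf r}\to F$, and $\tau$ and $\bar u$ have positive limits.

*Upper bound for $\mathbf V$.* We have $u_is_i\le Cs_i/(1+r_i)$. By (A.3), this is at most $C$ outside the exceptional set, and at most $C\|\mathbf V\|_{op}$ on it. Now (A.2), (F1) and (F2) give $\|\mathbf V\|_{op}\le C+o(1)\|\mathbf V\|_{op}$. The remaining claims follow. $\square$

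Define
$$\beta=\bar u/\tau,\qquad\mathbf S=\mathbf V+\beta\,\mathbf m\mathbf m^{\mathsf T},\qquad e_i=r_i-\mathbf X_i^{\mathsf T}\mathbf S^{-1}\mathbf X_i/p .$$
Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, independent of the sample. The superscript $\circ$ marks quantities computed from $\mathbf X_i^\circ=\epsilon_i\mathbf X_i$. This sample has the same law as the original one.

**Lemma A.3.** *The following statements hold.*

*a) $\|(r_i-s_i+\gamma s_id_{F_{\mathbf s}}(s_i))_i\|_*=O_{\mathbb P}(\gamma\zeta+n^{-1/2})$.*

*b) $\|\mathbf e\|_*=O_{\mathbb P}(\eta)$ and $\|\mathbf S-\mathbf I\|_{op}\to0$ in probability.*

*c) $\|\mathbf r-\mathbf r^\circ\|_*=O_{\mathbb P}(\eta)$ and $\|\mathbf S-\mathbf S^\circ\|_F=O_{\mathbb P}(\sqrt p\,\eta)$.*

PROOF. *Three basic inequalities.* For weights $\boldsymbol\omega=(\omega_i)$ with mean $\bar\omega$, put
$$\mathbf C(\boldsymbol\omega)=\frac1{n\bar\omega}\sum\omega_i\mathbf G_i\mathbf G_i^{\mathsf T},\qquad\theta_i(\boldsymbol\omega)=\frac{\mathbf G_i^{\mathsf T}\mathbf C(\boldsymbol\omega)^{-1}\mathbf G_i}{\operatorname{tr}\mathbf C(\boldsymbol\omega)^{-1}} .$$
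We use three choices of weights:
$$\omega_i=s_iu(r_i),\qquad\omega_i^\circ=s_iu(r_i^\circ),\qquad\omega_i^0=\psi(s_i).$$
Each is bounded, has mean bounded below, and gives a matrix $\mathbf C$ with eigenvalues between $c$ and $C$. This follows from Lemma A.2 and (F1).

For any two of these choices, the two parts of (F4) give in turn
$$\|\mathbf C(\boldsymbol\omega)-\mathbf C(\widetilde{\boldsymbol\omega})\|_F\le CK\|\boldsymbol\omega-\widetilde{\boldsymbol\omega}\|,\qquad\|\boldsymbol\theta(\boldsymbol\omega)-\boldsymbol\theta(\widetilde{\boldsymbol\omega})\|\le C\zeta\|\boldsymbol\omega-\widetilde{\boldsymbol\omega}\|.\tag{A.4}$$
For the second bound, note that the difference of the two matrices $\mathbf C^{-1}/\operatorname{tr}\mathbf C^{-1}$ has trace zero. Its Frobenius norm is at most $CK\|\boldsymbol\omega-\widetilde{\boldsymbol\omega}\|/p$. By A1 we also have
$$\|\boldsymbol\omega-\boldsymbol\omega^\circ\|\le C\|\mathbf r-\mathbf r^\circ\|_*,\qquad\|\boldsymbol\omega-\boldsymbol\omega^0\|\le C\|\mathbf r-\mathbf s\|_*.$$

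By (A.2), $\mathbf S$ is a multiple of $\mathbf C(\boldsymbol\omega)$. Thus, with $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol\omega)$,
$$r_i=\lambda s_i\theta_i+e_i,\qquad\lambda=\operatorname{tr}\mathbf S^{-1}/p\to1 .$$
Here $\theta_i\asymp1$, and $\|\boldsymbol\theta-\mathbf 1\|\le C\sqrt\zeta$ by (F4). The matrix $\mathbf V^{-1}-\mathbf S^{-1}$ has rank one and norm at most $C|\mathbf m|^2$. Expanding $r_i$ and using (F1) and (F4), we get
$$\|\mathbf e\|_*\le C(|\mathbf m|+K|\mathbf m|^2)/p.\tag{A.5}$$

The derivative of $x\mapsto n^{-1}\sum\rho(xs_i\theta_i)$ is bounded below near $x=1$, because $\int r\rho'(r)\,dF(r)>0$. The arrays $\mathbf r$, $\mathbf r^\circ$ and $\mathbf s$ all give $\rho$ the same mean. Therefore
$$|\lambda-\lambda^\circ|+\|\mathbf r-\mathbf r^\circ\|_*\le C\big(\|\boldsymbol\theta-\boldsymbol\theta^\circ\|+\|\mathbf e\|_*+\|\mathbf e^\circ\|_*\big).\tag{A.6}$$
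The same inequality holds with $(\mathbf s,1,\mathbf 1,\mathbf 0)$ in place of $(\mathbf r^\circ,\lambda^\circ,\boldsymbol\theta^\circ,\mathbf e^\circ)$.

*Deterministic weights.* Write $\mathbf C_0=\mathbf C(\boldsymbol\omega^0)$ and $\bar\psi=n^{-1}\sum\psi(s_i)$. Let $\mathbf C_{0,i}$ be $\mathbf C_0$ with its $i$th term removed. By (F1), all these matrices are within $C\sqrt\gamma$ of $\mathbf I$ in operator norm. Since $\operatorname{tr}\mathbf C_0=p$,
$$\operatorname{tr}\mathbf C_0^{-1}=p\{1+O(\gamma)\},\qquad\operatorname{tr}\mathbf C_{0,i}^{-1}=\operatorname{tr}\mathbf C_0^{-1}+O(\gamma).$$
Given $\mathbf C_{0,i}$, the variable $\mathbf G_i^{\mathsf T}\mathbf C_{0,i}^{-1}\mathbf G_i$ has mean $\operatorname{tr}\mathbf C_{0,i}^{-1}$. Its variance is at most $2\|\mathbf C_{0,i}^{-1}-\mathbf I\|_F^2\le Cp\gamma$. The Sherman–Morrison formula now gives
$$\big\|(\theta_i(\boldsymbol\omega^0)-1+\gamma\psi(s_i)/\bar\psi)_i\big\|=O_{\mathbb P}(\gamma^2+n^{-1/2}).\tag{A.7}$$

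*Proof of b).* Combine (A.4), (A.7) and the second form of (A.6). Since $\zeta\to0$, we obtain
$$|\lambda-1|+\|\mathbf r-\mathbf s\|_*\le O_{\mathbb P}(\gamma+n^{-1/2})+C\|\mathbf e\|_* .$$
The first equation in (1) and (F1) give
$$|\mathbf m|\le C\Big|\frac1n\sum u(s_i)\mathbf X_i\Big|+C\|\mathbf r-\mathbf s\|_*\le O_{\mathbb P}(\sqrt\gamma)+C\frac Kp|\mathbf m| .$$
Hence $|\mathbf m|=O_{\mathbb P}(\sqrt\gamma)$, and (A.5) yields $\|\mathbf e\|_*=O_{\mathbb P}(\eta)$.

The array $\boldsymbol\omega-\boldsymbol\omega^0$ is bounded, and it is $o(1)$ outside $o(n)$ indices. By (F1) and (F2), $\|\mathbf C(\boldsymbol\omega)-\mathbf I\|_{op}\to0$. This proves b), because
$$\mathbf S=\frac{\operatorname{tr}\mathbf C(\boldsymbol\omega)^{-1}}{p\lambda}\,\mathbf C(\boldsymbol\omega).\tag{A.8}$$

*Proof of a).* By (A.4) and (A.7),
$$r_i-s_i=s_i\{\lambda-1-\gamma\psi(s_i)/\bar\psi\}$$
up to an error with $\|\cdot\|_*$-norm $O_{\mathbb P}(\gamma\zeta+n^{-1/2})$. The last equation in (1) gives $n^{-1}\sum\rho'(s_i)(r_i-s_i)=O(\|\mathbf r-\mathbf s\|_*^2)$. Solving for $\lambda-1$ gives a).

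*Proof of c).* By (A.4), the term $\|\boldsymbol\theta-\boldsymbol\theta^\circ\|$ in (A.6) can be absorbed into the left side. So $|\lambda-\lambda^\circ|+\|\mathbf r-\mathbf r^\circ\|_*=O_{\mathbb P}(\eta)$. The bound for $\mathbf S-\mathbf S^\circ$ follows from (A.4), (A.8) and $K\le\sqrt p$. $\square$

## Appendix B: Proofs of Theorems 3.1 and 3.3

Let $\mathcal R$ stand for any term of the form $o_{\mathbb P}(p^{-1/2})+O_{\mathbb P}(\gamma\sqrt\zeta)$. Note that $\sqrt p\,\eta=n^{-1/2}+\gamma\sqrt\zeta$ is such a term.

**Proposition B.1.** *For an admissible array,*
$$T_n=M_p(F_{\mathbf r})+\gamma B_p(F_{\mathbf r})+\sigma p^{-1/2}N_n+\mathcal R,\qquad N_n\xrightarrow{D}N(0,1).$$

PROOF. The signs are independent of the vectors $\mathbf U_i^\circ=\epsilon_i\mathbf U_i$, and $\mathbf X_i=\epsilon_i\mathbf X_i^\circ$. We write $\mathbb E_\epsilon$ for expectation over the signs with the $\mathbf U_i^\circ$ held fixed.

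*Step 1: the directions.* Put $\mathbf Z_i=(\mathbf S^\circ)^{-1/2}\mathbf X_i^\circ$ and $q_i=|\mathbf Z_i|^2/p$. By Lemma A.3, $\|\mathbf q-\mathbf r\|_*=O_{\mathbb P}(\eta)$. From now on, $\Psi$, $k_t$ and $\ell_t$ are computed in dimension $p$ at $H=F_{\mathbf q}$.

Let $\mathbf n_i$ be the unit vector along $(\mathbf S^\circ)^{-1/2}\mathbf U_i^\circ$. Put $x_{ij}=\mathbf n_i^{\mathsf T}\mathbf n_j$ and $y_{ij}=(\mathbf U_i^\circ)^{\mathsf T}\mathbf U_j^\circ$. By (F1) and Lemma A.3 b), the matrix $(y_{ij})$ has operator norm $O(n/p)$, and $(x_{ij}-y_{ij})$ has operator norm $o_{\mathbb P}(n/p)$. Their ranks are at most $2p$. Also $\mathbb Ey_{ij}^4\le3/p^2$ for $i\ne j$. Therefore
$$\sum_{i,j}x_{ij}^2=O_{\mathbb P}(n^2/p),\qquad\sum_{i,j}(x_{ij}-y_{ij})^2+\sum_{i,j}x_{ij}^4=o_{\mathbb P}(n^2/p).\tag{B.1}$$

Expand square-integrable functions $f$ and $\widetilde f$ in the orthonormal polynomials of $\xi_p$, with coefficients $f_l$ and $\widetilde f_l$. The Funk–Hecke formula (Atkinson and Han, 2012, Chapter 2) states that
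$$\int f(\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_i)\,\widetilde f(\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_j)\,dv(\mathbf a)=\sum_{l\ge0}f_l\widetilde f_l\,P_l(x_{ij}).\tag{B.2}$$
Here $P_1(x)=x$ and $P_2(x)=(px^2-1)/(p-1)$. In general, $P_l(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,U)^l$, where $U$ is a coordinate of a uniform vector on $\mathcal S_{p-1}$. It follows that
$$|P_l(x)|\le C(x^2+1/p)^{h/2}\qquad\text{for }h\le\min(l,4).\tag{B.3}$$

*Step 2: the location estimator.* Let $\mathbf z=(\mathbf S^\circ)^{-1/2}\mathbf m$, and define
$$\mathbf z_0=\frac1n\sum\epsilon_iu_{F_{\mathbf q}}(q_i)\mathbf Z_i,\qquad N(\mathbf a)=\sqrt n\,\mathbf a^{\mathsf T}\mathbf z_0,$$
$$W(\mathbf t)=n^{-1/2}\sum\sin\{\mathbf t^{\mathsf T}(\epsilon_i\mathbf Z_i-\mathbf z)\},\qquad W_0(t\mathbf a)=n^{-1/2}\sum\epsilon_ik_t(q_i,\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_i).$$
By (1) and (F1), $|\mathbf z-\mathbf z_0|\le C\|\mathbf r-\mathbf q\|_*=O_{\mathbb P}(\eta)$. Moreover, $|\mathbf z_0|=O_{\mathbb P}(\sqrt\gamma)$, and $\mathbb E_\epsilon N(\mathbf a)^2+\mathbb E_\epsilon W_0(t\mathbf a)^2\le C$ uniformly in $\mathbf a$ and $t\le2b$.

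Let $\|\cdot\|_j$ be the $L^j$ norm for $b^{-1}dt\,dv(\mathbf a)$ on $[0,2b]\times\mathcal S_p$, and write $\mathbf t=t\mathbf a$. Put
$$W_s(\mathbf t)=n^{-1/2}\sum\epsilon_i\sin(\mathbf t^{\mathsf T}\mathbf Z_i),\qquad\Gamma(\mathbf t)=n^{-1}\sum\cos(\mathbf t^{\mathsf T}\mathbf Z_i).$$
Then
$$W=\cos(\mathbf t^{\mathsf T}\mathbf z)\,W_s-\sqrt n\sin(\mathbf t^{\mathsf T}\mathbf z)\,\Gamma,\qquad W_0=W_s-t\Psi N .$$
By Khintchine's inequality, $W_s$, $W$, $W_0$ and $N$ have $\|\cdot\|_j$-norms $O_{\mathbb P}(1)$ for every $j$.

We claim that $\|\Gamma-\Psi\|_2=o_{\mathbb P}(p^{-1/2})$. For each $t$, $\Psi(t)$ is the spherical mean of $\Gamma$, so only even degrees $l\ge2$ enter (B.2). By (B.1) and (B.3), the degrees $l\ge4$ contribute $o_{\mathbb P}(1/p)$ to the squared norm.

Degree two contributes $n^{-2}\sum c_ic_jP_2(x_{ij})$ with $|c_i|\le1$. Replacing $x_{ij}$ by $y_{ij}$ costs $o_{\mathbb P}(1/p)$ by (B.1). By (F4), what remains is
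$$\frac1{p(p-1)}\Big\|\frac1n\sum c_i(\mathbf G_i\mathbf G_i^{\mathsf T}-\mathbf I)\Big\|_F^2\le\frac{C\zeta}p.$$
This proves the claim.

Since $\Gamma-\Psi$ does not depend on the signs, also $\|N(\Gamma-\Psi)\|_2=o_{\mathbb P}(p^{-1/2})$. Taylor's formula for the sine and cosine now gives
$$\|W-W_0\|_2=O_{\mathbb P}\big(n^{-1}+\sqrt{n/p}\;\eta\big)+o_{\mathbb P}(p^{-1/2})=o_{\mathbb P}(p^{-1/2}).\tag{B.4}$$

*Step 3: the scatter estimator.* Let $\mathbf A=(\mathbf S^\circ)^{-1/2}\mathbf V(\mathbf S^\circ)^{-1/2}=\mathbf I+\boldsymbol\Delta$. By Lemma A.3 c),
$$\|\boldsymbol\Delta+\beta\mathbf z_0\mathbf z_0^{\mathsf T}\|_F=\mathcal R,\qquad\|\boldsymbol\Delta\|_F=O_{\mathbb P}(\gamma+n^{-1/2}).\tag{B.5}$$

Let $\Lambda$ be the law of $t\mathbf a$, with $t$ uniform on $[0,b]$ and $\mathbf a\sim v$. It is rotation invariant, with density proportional to $|\mathbf t|^{1-p}$ on the ball of radius $b$. Hence $T_n=\int W(\mathbf A^{-1/2}\mathbf t)^2\,d\Lambda(\mathbf t)$. A change of variables gives
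$$T_n=\frac1b\int J(\mathbf a)\int_0^{b/\sqrt{\mathbf a^{\mathsf T}\mathbf A\mathbf a}}W(t\mathbf a)^2\,dt\,dv(\mathbf a),\qquad J(\mathbf a)=\frac{(\det\mathbf A)^{1/2}}{(\mathbf a^{\mathsf T}\mathbf A\mathbf a)^{(p-1)/2}}.$$
This avoids differentiating $W$, which is why unbounded radii cause no difficulty.

Put $Q(\mathbf a)=p\,\mathbf a^{\mathsf T}\boldsymbol\Delta\mathbf a-\operatorname{tr}\boldsymbol\Delta$. Jensen's inequality compares $Q$ with a centred Gaussian quadratic form and gives $\int\exp(c|Q|/\|\boldsymbol\Delta\|_F)\,dv\le2$. Also,
$$|\mathbf a^{\mathsf T}\boldsymbol\Delta\mathbf a|\le\|\boldsymbol\Delta\|_F/\sqrt p+|Q|/p.$$
Expanding $\log J$, we find $|\log J|\le C(|Q|+\|\boldsymbol\Delta\|_F)$. So $\|J\|_j=O_{\mathbb P}(1)$ for every $j$, and
$$\|J-1+Q/2\|_2\le C\big(\|\boldsymbol\Delta\|_F^2+\|\boldsymbol\Delta\|_F/\sqrt p\big)=\mathcal R .$$

Replacing the upper limit of integration by $b$ changes the domain by a set of measure $O(\|\boldsymbol\Delta\|_F/\sqrt p)$. By Hölder's inequality, the cost is
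$$O_{\mathbb P}\big\{(\|\boldsymbol\Delta\|_F/\sqrt p)^{3/4}\big\}=O_{\mathbb P}(\gamma^{3/2}+p^{-3/4})=\mathcal R.$$
With (B.4) and (B.5), we arrive at
$$T_n=\int W_0^2\,d\Lambda+\frac{\beta\gamma}2\left\{\int W_0^2N^2\,d\Lambda-\int W_0^2\,d\Lambda\int N^2\,d\Lambda\right\}+\mathcal R.\tag{B.6}$$

*Step 4: the term in braces.* Both $W_0$ and $N$ have the form $n^{-1/2}\sum\epsilon_if_i$. Each $f_i$ is an odd function of $\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_i$, bounded by $C(1+|\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_i|)$. We apply the moment–cumulant formula under $\mathbb E_\epsilon$. After integration, terms with a cumulant of order four or more contribute $O(1/n)$.

Consider a covariance between values at two points $\mathbf t$ and $\widetilde{\mathbf t}$. By (B.1)–(B.3), its mean square under $\Lambda\otimes\Lambda$ is at most
$$Cn^{-2}\sum(x_{ij}^2+1/p)=O_{\mathbb P}(1/p).$$
Every pairing that contributes to the variance of one of the three integrals in braces contains at least two such covariances. Each integral is therefore within $O_{\mathbb P}(p^{-1/2})$ of its $\mathbb E_\epsilon$-mean.

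Up to $O(1/n)$ after integration,
$$\mathbb E_\epsilon W_0^2N^2=\mathbb E_\epsilon W_0^2\;\mathbb E_\epsilon N^2+2(\mathbb E_\epsilon W_0N)^2.$$
The functions $\mathbb E_\epsilon N^2$ and $\mathbb E_\epsilon W_0N$ are averages of even functions of the $\sqrt p\,\mathbf a^{\mathsf T}\mathbf n_i$. By (B.1)–(B.3), they are within $O_{\mathbb P}(p^{-1/2})$ of their spherical means in $L^2(\Lambda)$. The spherical mean of the second is $n^{-1}\sum\ell_t(q_i)\sqrt{q_i}\,u_{F_{\mathbf q}}(q_i)$.

By Lemma A.1, the second term of (B.6) is thus $\gamma B_p(F_{\mathbf r})+\mathcal R$.

*Step 5: the quadratic form.* Write $\int W_0^2\,d\Lambda=n^{-1}\sum_{i,j}\epsilon_i\epsilon_jD_{ij}$. The diagonal part is exactly $M_p(F_{\mathbf q})$, which equals $M_p(F_{\mathbf r})+\mathcal R$. By (B.2) and (B.3),
$$D_{ij}=\langle\ell_t(q_i)\ell_t(q_j)\rangle\,x_{ij}+O(|x_{ij}|^3+p^{-3/2}).$$

Let $L_{ij}=\langle\ell_t(s_i)\ell_t(s_j)\rangle$, computed with $p=\infty$ and $H=F$. The differences $\langle\ell_t(q_i)\ell_t(q_j)\rangle-L_{ij}$ are bounded and tend to zero in average over $(i,j)$. By (B.1) and the Cauchy–Schwarz inequality,
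$$\sum_{i\ne j}(D_{ij}-L_{ij}y_{ij})^2=o_{\mathbb P}(n^2/p).$$
The $y_{ij}$ with $i<j$ are pairwise independent. Hence
$$2\sum_{i\ne j}L_{ij}^2y_{ij}^2=\{\sigma^2+o_{\mathbb P}(1)\}\,n^2/p.$$
The matrix $(L_{ij})$ is positive semidefinite with bounded diagonal. Schur's inequality then gives $\|(L_{ij}y_{ij})\|_{op}\le Cn/p$, and deleting the diagonal changes this norm by at most $C$.

So the off-diagonal part of $(D_{ij})$ has operator norm negligible relative to its Frobenius norm. A quadratic form in independent signs with zero diagonal and this property is asymptotically normal (de Jong, 1987). Therefore
$$N_n=\frac{\sqrt p}{\sigma n}\sum_{i\ne j}\epsilon_i\epsilon_jD_{ij}\xrightarrow{D}N(0,1).\qquad\square$$

### Conclusion of the proofs

Equations (1) are affine equivariant, and our estimates hold for any choice of solution. We may therefore take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$. We may also multiply all the $R_i$ by the factor that makes the empirical mean of $\rho$ equal to $\rho(1)$. This factor tends to one in probability.

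Along a subsequence of any given subsequence, the rescaled radii are almost surely admissible. By Lemma A.2, the same is true of $\mathbf r$. So Proposition B.1 applies to $T_n$. It also applies to $T_n^\star$, conditionally on the data, with $\mathbf s=\mathbf r$.

Put $\varepsilon_n=p^{-1/2}+\gamma$ and $C_n=M_p(F_{\mathbf r})+\gamma B_p(F_{\mathbf r})$. Lemmas A.1 and A.3 a), applied to the bootstrap sample, give
$$T_n=C_n+\sigma p^{-1/2}N_n+o_{\mathbb P}(\varepsilon_n),\qquad T_n^\star=C_n-\gamma\kappa+\sigma p^{-1/2}N_n^\star+o_{\mathbb P^\star}(\varepsilon_n).$$
The conditional law of $N_n^\star$ tends to $N(0,1)$ in probability.

If $\sqrt p\,\gamma\to c<\infty$, then $\widehat\pi_n=1-\Phi(N_n+c\kappa/\sigma)+o_{\mathbb P}(1)$. If $\sqrt p\,\gamma\to\infty$, then $(T_n-T_n^\star)/\gamma\to\kappa$ in probability. This proves Theorem 3.1.

Under the assumption of Theorem 3.3, $\gamma\sqrt\zeta=o(p^{-1/2})$. Also,
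$$\gamma\{B_p(F_{\mathbf r^\star})-B_p(F_{\mathbf r})\}=O_{\mathbb P^\star}(\gamma^2+\gamma n^{-1/2})=o_{\mathbb P^\star}(p^{-1/2}).$$
Up to $o(p^{-1/2})$ in probability, the two recentred statistics are therefore
$$\gamma B_p(F_{\mathbf r})+\sigma p^{-1/2}N_n\qquad\text{and}\qquad\gamma B_p(F_{\mathbf r})+\sigma p^{-1/2}N_n^\star.$$
Theorem 3.3 follows. $\square$

## Appendix C: Proof of Theorem 3.2

Throughout, $p=\infty$, and a dot denotes the derivative in $h$ at $h=0$.

**a)** Let $H$ put mass $1/2$ at each of $r_1=\delta$ and $r_2=2\delta$, with $\delta$ small. Let $F_L$ put mass $\varepsilon_L$ at a large point $L$ and distribute the rest according to $H$. Choose $\varepsilon_L$ so that $\int\rho\,dF_L=\rho(1)$. Then $\varepsilon_L\to\varepsilon\in(0,1)$ as $L\to\infty$.

Since $\rho$ is bounded and monotone, we may let $L\to\infty$ along a sequence for which $L\rho'(L)\to0$ and $\psi(L)$ converges. For $t>0$, each integrand $f$ in (A.1), including those defining $\Psi$ and $u_H$, satisfies $f(L)\to0$ and $Lf'(L)\to0$, boundedly in $t$. In the limit, the functional is $\varepsilon/2+(1-\varepsilon)M_\infty(H)$.

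It follows that $\kappa$ converges to a positive multiple of $\dot M_\infty(H)$, where the two atoms move with velocities
$$\dot r_i=r_i\left\{\psi(r_i)-\frac{\int r\rho'\psi\,dH}{\int r\rho'\,dH}\right\}=(-1)^i\,\tfrac23\,u(0)\,\delta^2+O(\delta^3).$$

By (2),
$$M_\infty(H)=\Big\langle\frac{g(t^2r_1)+g(t^2r_2)}2+t^2\,\frac{r_1+r_2}2\,E_t^2\Big\rangle,\qquad E_t=\frac{e^{-t^2r_1/2}u(r_2)-e^{-t^2r_2/2}u(r_1)}{u(r_1)+u(r_2)}.$$
Put $w_t=t^2/2+u'(0)/u(0)$. Then
$$E_t=\tfrac12\delta w_t+O(\delta^2),\qquad\dot E_t=\tfrac23u(0)\delta^2w_t+O(\delta^3).$$
Since $g'(x)=x^2/2+O(x^3)$, we obtain
$$\dot M_\infty(H)=u(0)\,\delta^4\,\langle t^6/2+t^2w_t^2\rangle+O(\delta^5).$$
This is positive for small $\delta$. Fix such a $\delta$, and then take $L$ large.

**b)** Fix $0<\varepsilon<\rho(1)/\rho(\infty)$. Put mass $\varepsilon$ at a point $L$ beyond the supports of $u$ and $\rho'$. Put the remaining mass at the point $r_0$ that gives $\int\rho\,dF=\rho(1)$. Then $d_F(r_0)=0$ and $d_F(L)=-1/(1-\varepsilon)$. From (2),
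$$\kappa=-\frac{\varepsilon L}{1-\varepsilon}\Big\langle t^2e^{-2t^2L}-\frac{\varepsilon r_0}{1-\varepsilon}\,t^4e^{-t^2L}\Big\rangle .$$
The two averages have exact orders $L^{-3/2}$ and $L^{-5/2}$. So $\kappa<0$ for large $L$.

**c)** Here $R=c_\nu\,\nu/\chi_\nu^2$, where the scaling in A3 gives $c_\nu=1+O(1/\nu)$. Let $\delta^2=\operatorname{Var}R\sim2/\nu$. Then $\mathbb ER-1=O(\delta^2)$, and $R-1=O(\delta)$ in every fixed $L^j$.

Put
$$\upsilon=u'(1)/u(1)=-2(2^{1/3}-1),\qquad G(r)=\langle g(t^2r)\rangle,\qquad h_t=-te^{-t^2/2}(t^2/2+\upsilon).$$
Taylor expansion at $1$ gives, with errors $O(\delta^2)$ in $L^2$,
$$\dot R=(1+\upsilon)(R-1),\qquad\ell_t(R)=h_t\,(R-1),\qquad\frac d{dh}\ell_t(R)=h_t\,\dot R .$$

By the definition of $d_F$, $\mathbb E\rho'(R)\dot R=0$. We may therefore subtract $G'(1)\rho'/\rho'(1)$ from $G'$ when computing $\mathbb E\,G'(R)\dot R$. Using $\rho'=u$, we find
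$$\kappa=(1+\upsilon)\{G''(1)-\upsilon G'(1)+2\langle h_t^2\rangle\}\,\delta^2+O(\delta^3),\qquad\sigma=\sqrt2\,\langle h_t^2\rangle\,\delta^2+O(\delta^3).$$

For $b=2$, let $I_j=\int_0^2t^je^{-t^2}dt$ and $J_j=\int_0^2t^je^{-2t^2}dt$. Integration by parts gives
$$I_{j+2}=\frac{j+1}2I_j-2^je^{-4},\qquad J_{j+2}=\frac{j+1}4J_j-2^{j-1}e^{-8}.$$
Starting from $I_0=0.882081$ and $J_0=0.626617$, we get, to four decimals,
$$I_2=0.4227,\quad I_4=0.5608,\quad I_6=1.1090,\quad J_2=0.1565,\quad J_4=0.1167 .$$
Consequently,
$$2G'(1)=J_2+I_4-I_2=0.2946,\qquad2G''(1)=2I_4-I_6-2J_4=-0.2208,$$
$$2\langle h_t^2\rangle=I_6/4+\upsilon I_4+\upsilon^2I_2=0.0999 .$$
The expression in braces is approximately $0.066$, and $1+\upsilon\approx0.480$. Hence $\kappa>0$ for large $\nu$, and the limit of $\kappa/\sigma$ is approximately $0.449$. $\square$
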